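\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\per}{\operatorname{per}}

\title{A Sharp Computational Threshold for Master Equations and Worst-Case Heterodyne Filtering of an Atom Driven by Multi-Photon Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known master equations and quantum filters for a system driven by photons in $n$ different wave packets consist of exponentially many coupled equations. This paper asks when that cost can be avoided. We consider a finite-dimensional system without scattering, a fixed time horizon, and heterodyne detection of efficiency $\eta<1$, sampled on a grid on which the packets are constant. Let $\kappa$ be the condition number of the Gram matrix of the packets, with at most $\nu$ photons in each. If
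\[
\kappa\le\kappa_c=(1-\eta)(1+1/\nu),
\]
a randomized algorithm computes the conditional state in polynomial time, with small error on average over the record. For a two-level atom it also succeeds on every finely sampled record of bounded variation. The latter problem is NP-hard under any bound $\kappa\le\kappa_0$ with $\kappa_0>\kappa_c$ and $\kappa_0\ge1$. With one photon per packet, the master equation of the atom therefore has its threshold at $\kappa=2$, and worst-case filtering of orthogonal photons has its threshold at $\eta=1/2$. The same construction shows that Barvinok's eigenvalue range $[1,2]$ for approximating positive definite permanents cannot be enlarged by any constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{abstract}

\section{Introduction}

Single photon sources and interferometers can prepare light in which many photons occupy different temporal wave packets. When such light drives an atom or a cavity, one would like to predict the state of the system, and to update the prediction from measurements of the scattered field. These are the tasks of the master equation and of the \emph{quantum filter}, \cite{BHJ07}, \cite{WM10}. Our subject is the amount of computation they require as the number of photons grows.

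For one photon, the master equation is a small system of coupled equations, \cite{GEPZ98}. Gough, James and Nurdin \cite{GJN13} obtained the corresponding filter by a non-Markovian embedding, and observed that their embedding extends to $n$ photons. Multi-photon master equations and filters were subsequently derived in \cite{BCBC12}, \cite{SZX16}, \cite{BC17}. For $n$ different packets they have of order $4^n$ components. Matrix product methods \cite{GJN14}, \cite{AKH26} depend on the entanglement between the past and future of the input, and can also require exponential size. Another approach decomposes the dynamics into coherent state branches, \cite{LLL26}. To our knowledge, no polynomial bound has been proved for these problems even for general orthogonal packets, and it was not known where they become intractable.

We show that the answer is governed by the condition number $\kappa$ of the Gram matrix of the packets, the efficiency $\eta<1$ of the heterodyne detector, and the largest number $\nu$ of photons in a packet. Put
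\begin{equation}
\kappa_c=(1-\eta)(1+1/\nu). \label{eq:kc}
\end{equation}
For a fixed time horizon the results are these.
\begin{enumerate}
\item[(i)] If $\kappa\le\kappa_c$, the filter of any fixed finite-dimensional system without scattering can be computed in polynomial time, with small mean error. The number of system trajectories needed is independent of the number of photons. For a two-level atom the method also works on every finely sampled record of bounded variation (Theorem \ref{thm:easy}).
\item[(ii)] Above $\kappa_c$ it is NP-hard to tell whether a two-level atom is almost certainly excited or almost certainly unexcited, given the zero record. For fixed $\nu$ and $\kappa_c\ge1$, the transition occurs within a window of width $n^{-1/2+o(1)}$. Above $1+1/\nu$, hardness holds even for small mean error (Theorem \ref{thm:hard}).
\end{enumerate}
At $\eta=0$ the record is irrelevant, and we obtain the exact threshold for the master equation. For $\eta>0$ the threshold is exact in the worst case over records. The mean error problem for $\kappa_c<\kappa\le1+1/\nu$ remains open outside the transition window.

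The algorithm rests on an embedding in which the ancilla of \cite{GJN13} is replaced by a classical random path, namely the outcome of an ideal heterodyne measurement of the input. Such representations belong to the phase space tradition of the positive $P$ function and the adjoint equation, \cite{DG80}, \cite{GZ04}. Ours has a second moment bound that is uniform over all input states. To sample the path given the record we adapt an idea of Barvinok \cite{B21}, who wrote the permanent of a matrix with spectrum in $[1,2]$ as a log-concave integral.

The hardness comes from a condensation of photons into a few modes when $\kappa$ passes $\kappa_c$. We arrange that the location of the condensate solves an independent set problem. Permanents of general positive semidefinite matrices are known to be hard to approximate, \cite{M23}, \cite{ENO24}, and the use of repeated vectors to turn a permanent into an optimization problem comes from that work. Here the hardness begins exactly where log-concavity ends. An analogous spectral threshold is known for Ising models, \cite{BB19}, \cite{GKK24}.

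Section \ref{sec:problem} sets out the model and the computational task. Section \ref{sec:below} constructs the embedding and the algorithm. Section \ref{sec:above} contains the hardness results, and Section \ref{sec:conclusion} discusses what is left open.

\emph{Notation:} A star denotes the adjoint. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. A standard Gaussian vector in $\C^D$ has density $\pi^{-D}e^{-|x|^2}$. Constants may depend on the system and on $\eta$, and in Section \ref{sec:above} also on $\nu$ and the exponent $\gamma$ introduced there.

\section{Problem Formulation}
\label{sec:problem}

The system has Hilbert space $\C^d$ and initial state $\rho_0=|\psi\rangle\langle\psi|$. It is coupled to one field channel by the quantum stochastic differential equation \cite{HP84}
\begin{equation}
dU=\{L\,dB^*-L^*dB+K\,dt\}U,\qquad K=-\tfrac12L^*L-iH,\qquad U(0)=I. \label{eq:qsde}
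\end{equation}
Thus the scattering matrix is $S=I$. We write $\mathcal L\varrho=K\varrho+\varrho K^*+L\varrho L^*$. By \emph{the atom} we mean $d=2$, $L=\sigma_-$, $H=0$, started in its ground state.

Fix a grid $0=t_0<\dots<t_m=T<\dots<t_{m'}$ with steps $\Delta_k=t_k-t_{k-1}$. The packets $\xi_1,\dots,\xi_n$ are linearly independent step functions on this grid, not necessarily normalized. The input is the unit vector
\begin{equation}
\Psi\ \propto\ B^*(\xi_1)^{\nu_1}\cdots B^*(\xi_n)^{\nu_n}|0\rangle,\qquad 1\le\nu_j\le\nu,\qquad N=\sum_j\nu_j. \label{eq:input}
\end{equation}
The Gram matrix is $G_{jk}=\int_0^\infty\bar\xi_j\xi_k\,dt$, and $\kappa=\lambda_{\max}(G)/\lambda_{\min}(G)$.

To describe the measurement, let $Y$ and $W$ be independent complex Wiener processes under a reference probability $\mathbb P$ with expectation $\E$, normalized so that $dY\,d\bar Y=dt$. With $s=\sqrt{1-\eta}$, the processes
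\[
Z=\sqrt\eta\,Y+sW,\qquad Z'=sY-\sqrt\eta\,W
\]
are again independent Wiener processes. The Bargmann map sends the exponential vector $e(f)$ to $\exp\int f\,d\bar Z$. It extends to an isometry $\Phi\mapsto\Phi(Z)$ of Fock space into $L^2(\mathbb P)$. For the input (\ref{eq:input}),
\begin{equation}
|\Psi(Z)|^2\ \propto\ \prod_j|\zeta_j|^{2\nu_j},\qquad \zeta_j=\int_0^\infty\bar\xi_j\,dZ. \label{eq:weight}
\end{equation}
Ideal heterodyne detection of a field in the state $\Phi$ produces a path $Z$ with law $|\Phi(Z)|^2\,d\mathbb P$. A detector of efficiency $\eta$ reports $Y=\sqrt\eta Z+sZ'$.

The \emph{record} is the vector $y\in\C^m$ of increments $y_k=Y(t_k)-Y(t_{k-1})$. We write $w\in\C^m$ for the increments of $W$. With $\Psi_T=U(T)(\psi\otimes\Psi)$, the conditional state of the system is
\begin{equation}
\rho_T(y)=\frac{\varsigma(y)}{\tr\varsigma(y)},\qquad \varsigma(y)=\E[\Psi_T(Z)\Psi_T(Z)^*\,|\,y]. \label{eq:filter}
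\end{equation}
The physical law of $y$ has density $\tr\varsigma(y)$ with respect to its reference law. We always use the continuous version of $\varsigma$, given in (\ref{eq:sampled}) below. For $\eta=0$, $\rho_T$ is the solution of the master equation.

The task is to approximate $\rho_T(y)$, given the grid, the packets, the numbers $\nu_j$ and the record. Numerical data are assumed to be available to any precision in time polynomial in the number of bits. We suppress rounding errors in standard numerical operations, for which polynomially many bits suffice.

\section{Input Fields Below the Threshold}
\label{sec:below}

\subsection{Embedding}

For $a,b\in\C$ define a linear map on $d\times d$ matrices by
\[
\mathcal D(a,b)\varrho=\bar a\,(sL\varrho-s^{-1}\varrho L)+a\,(s\varrho L^*-s^{-1}L^*\varrho)+\sqrt\eta\,(\bar bL\varrho+b\varrho L^*).
\]
Let $\varrho_t$ be the Hermitian matrix process solving the It\^o equation
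\begin{equation}
d\varrho=\mathcal L\varrho\,dt+\mathcal D(dW,dY)\varrho,\qquad\varrho_0=\rho_0. \label{eq:sde}
\end{equation}
In terms of $Z$ and $Z'$, with $\chi=\sqrt\eta/s$, this reads
\begin{equation}
d\varrho=\mathcal L\varrho\,dt+[L\,d\bar Z-L^*dZ,\varrho]+\chi(\varrho L\,d\bar Z'+L^*\varrho\,dZ'). \label{eq:sde2}
\end{equation}
The matrix $\varrho_t$ need not be positive. Its equation does not involve the input, which will enter only as a change in the law of $Z$.

\begin{theorem}
\label{thm:embed}
Let $\Gamma=4\|L\|^2/(1-\eta)$. Then
\begin{equation}
\E[\,\|\varrho_T\|_2^2\,|\,Z]\le e^{\Gamma T}, \label{eq:moment}
\end{equation}
and for every unit vector $\Psi$ in Fock space,
\begin{equation}
\varsigma(y)=\E[\,|\Psi(Z)|^2\varrho_T\,|\,y]. \label{eq:embed}
\end{equation}
\end{theorem}

\begin{proof}
Apply It\^o's rule to $\tr\varrho^2$, using (\ref{eq:sde2}). There are no terms in $dZ$ or $d\bar Z$, since $\tr\varrho[X,\varrho]=0$ for every $X$. The drift is
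\begin{align*}
2\tr(\varrho\,\mathcal L\varrho)+2\|[L,\varrho]\|_2^2+2\chi^2\|\varrho L\|_2^2
&=2s^{-2}\|\varrho L\|_2^2-2\tr(\varrho L\varrho L^*)\\
&\le\Gamma\|\varrho\|_2^2 .
\end{align*}
The integrals against $Z'$ have mean zero given the whole path $Z$. Gronwall's inequality gives (\ref{eq:moment}).

By (\ref{eq:moment}), both sides of (\ref{eq:embed}) are bounded quadratic forms in $\Psi$ with values in $L^1$. It therefore suffices to compare their polarizations on $e(f)$ and $e(g)$, with $f$ and $g$ bounded. The parts of $f$ and $g$ after $T$ contribute the same scalar factor to both sides, and we discard them.

By (\ref{eq:qsde}), the Bargmann image $\psi^f_t$ of $U(t)(\psi\otimes e(f1_{[0,t]}))$ satisfies
\[
d\psi^f=\{(K-fL^*)\,dt+(L+f)\,d\bar Z\}\psi^f .
\]
Conditioning an It\^o integral on the path of $Y$ up to time $t$ removes the integrals against $W$ and conditions the remaining integrands. Hence the conditional expectation $X_t$ of $\psi^f_t(\psi^g_t)^*$ satisfies
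\begin{align}
dX={}&\{\mathcal LX+\bar g[L,X]+f[X,L^*]+f\bar gX\}\,dt\notag\\
&+\sqrt\eta\,\{(L+f)X\,d\bar Y+X(L^*+\bar g)\,dY\}. \label{eq:cat}
\end{align}
Now let $M_t=\exp\int_0^t(f\,d\bar Z+\bar g\,dZ)$, so that $dM=M(f\,d\bar Z+\bar g\,dZ+f\bar g\,dt)$. By (\ref{eq:sde2}), the product $M\varrho$ has the drift in (\ref{eq:cat}). By (\ref{eq:sde}), it also has the same coefficients of $dY$ and $d\bar Y$. Its conditional expectation thus solves (\ref{eq:cat}) with the same initial value, and equals $X_t$ by uniqueness. Conditioning further on $y$ completes the proof.
\end{proof}

Equation (\ref{eq:cat}) is an unnormalized heterodyne counterpart of the coupled equations for superpositions of coherent states in \cite{GJN13}.

\subsection{Propagators for the Sampled Record}

Equation (\ref{eq:sde}) can be averaged exactly between grid points, so no time discretization error arises. Exact propagators for binned records were considered in \cite{GRT25}.

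\begin{lemma}
\label{lem:prop}
The conditional mean of the propagator of (\ref{eq:sde}) over $[t_{k-1},t_k]$, given $(w_k,y_k)$, is
\begin{equation}
\mathcal K_k=\E_{a,b}\exp\{\Delta_k\mathcal L+\mathcal D(w_k,y_k)+i\mathcal D(a,b)\}, \label{eq:prop}
\end{equation}
where $a,b$ are independent centered circular Gaussians of variance $\Delta_k$.
\end{lemma}

\begin{proof}
Give $(W,Y)$ the constant drift $(a_0,b_0)/\Delta_k$. This does not change the law of the paths given their increments. The mean propagator becomes $\exp\{\Delta_k\mathcal L+\mathcal D(a_0,b_0)\}$. The mean of (\ref{eq:prop}) is the same. Indeed, each real noise coordinate enters an entire function in the combination $x+ix'$, whose law is rotation invariant. Two functions of at most exponential growth with equal means under all Gaussian shifts agree almost everywhere.
\end{proof}

Put $R(w,y)=\mathcal K_m\cdots\mathcal K_1\rho_0$. The weight (\ref{eq:weight}) depends only on grid increments, so
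\begin{equation}
\varsigma(y)=\E[\,|\Psi(Z)|^2R(w,y)\,|\,y]. \label{eq:sampled}
\end{equation}
This is a Gaussian integral depending continuously on $y$. Let $\Q=|\Psi(Z)|^2\,\mathbb P$, let $\Q_y$ be its conditional law given $y$, and set
\[
\sigma(y)=\E_{\Q_y}R(w,y).
\]
Then $\sigma\ge0$ and $\rho_T=\sigma/\tr\sigma$. Moreover, $\tr\sigma$ is the density of the physical law of $y$ with respect to its law under $\Q$.

For statements about individual records, we say that the system has an \emph{excitation number} if $[\mathcal N,L]=-L$ for some Hermitian $\mathcal N$. For the atom, $\mathcal N=\sigma_+\sigma_-$. Write $\tilde\varrho=s^{\mathcal N}\varrho\,s^{\mathcal N}$, and let $\tilde{\mathcal K}_k$ be $\mathcal K_k$ in this variable. Let $\mathcal R(a)$ be conjugation by the unitary $\exp(\bar aL-aL^*)$, and let $|y|_1=\sum_k|y_k|$.

\begin{lemma}
\label{lem:bounded}
Suppose the system has an excitation number. There are constants $C$ and $c_0>0$ such that, if $\Delta_k+|y_k|\le c_0$ for all $k\le m$, then for every $w$
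\begin{equation}
\|\tilde{\mathcal K}_k-\mathcal R(w_k)\|_{1\to1}\le C(\Delta_k+|y_k|). \label{eq:rotation}
\end{equation}
Moreover, $\|R(w,y)\|_1\le Ce^{C(T+|y|_1)}$ and $\tr\sigma(y)\ge C^{-1}e^{-C(T+|y|_1)}$.
\end{lemma}

\begin{proof}
Since $s^{\mathcal N}Ls^{-\mathcal N}=s^{-1}L$, the map $\mathcal D(w_k,0)$ becomes $[\bar w_kL-w_kL^*,\cdot\,]$ in the new variable. It generates isometries. Expand (\ref{eq:prop}) in a Dyson series about this term, and call the rest of the exponent $\mathcal P$. The first order term has mean of norm at most $\|\E_{a,b}\mathcal P\|$. The higher terms contribute at most $\E_{a,b}\|\mathcal P\|^2e^{\|\mathcal P\|}$. Both are $O(\Delta_k+|y_k|)$, which proves (\ref{eq:rotation}). Multiplying the bounds gives the estimate for $R$.

Let $u_k$ be the right side of (\ref{eq:rotation}), and choose $c_0$ so that $u_k\le1/2$. Put $R_k=\mathcal K_k\cdots\mathcal K_1\rho_0$ and $p_k=\E_{\Q_y}\tr\tilde R_k$. If all increments after $t_{k-1}$ are fixed, $\Psi(Z)$ becomes the Bargmann image of a vector supported on $[0,t_{k-1}]$. By (\ref{eq:sampled}) for that vector, the average of $|\Psi(Z)|^2\tilde R_{k-1}$ over $w_1,\dots,w_{k-1}$ is positive semidefinite. Its trace norm thus equals its trace. Applying $\tilde{\mathcal K}_k$ and averaging the remaining variables gives $p_k\ge(1-u_k)p_{k-1}$. Hence $\tr\tilde\sigma\ge e^{-2\sum u_k}\tr\tilde\rho_0$, and the last claim follows after enlarging $C$.
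\end{proof}

We call a record \emph{finely sampled} if $\Delta_k+|y_k|\le c_0$ for all $k\le m$.

\subsection{Conditional Law of the Field}

It remains to sample from $\Q_y$. We use three facts.

First, suppose $V$ is convex and $\Lambda$-Lipschitz on a ball of radius $R_0$ in $\mathbb R^D$, and can be evaluated. Then the density proportional to $e^{-V}$ on the ball can be sampled within total variation $\epsilon$ in time polynomial in $D,R_0,\Lambda$ and $1/\epsilon$, \cite{AK91}, \cite{LV07}.

Second, if a standard Gaussian vector $x\in\C^D$ is reweighted by $|P|^2$, with $P$ a polynomial of degree at most $N$ in $x$ and $\bar x$, then
\begin{equation}
\text{the mean of }|x|^2\text{ is at most }2N+2D. \label{eq:energy}
\end{equation}
Indeed, $Pe^{-|x|^2/2}$ is a combination of eigenfunctions of $-\nabla^2+|x|^2$ with eigenvalues at most $2N+2D$.

Third, for standard Gaussian $x\in\C$ we have $\E|t+x|^{2\nu}=\nu!\,P_\nu(|t|^2)$, where
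\[
P_\nu(u)=\sum_{k=0}^\nu\binom\nu k\frac{u^k}{k!}=\prod_{k=1}^\nu(1+u/x_k).
\]
The $x_k>0$ are the zeros of the Laguerre polynomial, and $\sum1/x_k=\nu$. Consequently
\[
F(u)=\nu u-\log P_\nu(u)=\sum_k\{u/x_k-\log(1+u/x_k)\}
\]
is convex and nondecreasing for $u\ge0$. With $b=\frac12\sum x_k^{-2}=\nu(\nu+1)/4$, it satisfies
\begin{equation}
F(u)\ge c_\nu\min(u,u^2),\qquad|F(u)-bu^2|\le C_\nu u^3 . \label{eq:F}
\end{equation}

\begin{lemma}
\label{lem:sample}
If $\kappa\le\kappa_c$, then for every $y$ the law of $w$ under $\Q_y$ can be sampled within total variation $\epsilon$ in time polynomial in $N,m'$ and $1/\epsilon$. For fixed $\nu$ and large $n$, the same holds if $\kappa\le\kappa_c+O(\sqrt{(\log n)/n})$.
\end{lemma}

\begin{proof}
Under $\mathbb P$ and given $y$, the vector $\zeta$ is Gaussian with mean $h_j=\sqrt\eta\int_0^T\bar\xi_j\,dY$ and covariance $A=G-\eta G^{[0,T]}$. Here $G^{[0,T]}$ is the Gram matrix of the packets restricted to $[0,T]$, so $(1-\eta)G\le A\le G$. Rescale all packets by a common factor so that $(1-\eta)\lambda_{\min}(G)=1$. The hypothesis gives $A=I+A_1$ with $0\le A_1\le I/\nu$.

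Write $\zeta=t+x$ and $t=h+A_1^{1/2}g$, with $g$ and $x$ independent standard Gaussians. Insert the weight (\ref{eq:weight}) and integrate out $x$. Then $g$ has density proportional to $e^{-V}$, where
\begin{equation}
V(g)=|g|^2-\sum_j\log P_{\nu_j}(|t_j|^2)=\bigl(|g|^2-\nu|t|^2\bigr)+\sum_jF_j(|t_j|^2) \label{eq:V}
\end{equation}
and $F_j(u)=\nu u-\log P_{\nu_j}(u)$. The bracket is convex because $\nu A_1\le I$. Each $F_j$ is convex and nondecreasing, so $V$ is convex.

By (\ref{eq:energy}) we may restrict $g$ to a ball of polynomial radius. The gradient of $\log P_{\nu_j}(|t_j|^2)$ in $t_j$ is at most $\nu_j$, so $V$ has a polynomial Lipschitz constant there, whatever $h$ may be. We can therefore sample $g$.

Given $g$, the $x_j$ are independent with densities proportional to $|t_j+x_j|^{2\nu_j}e^{-|x_j|^2}$. We sample them by inverting their explicit marginal and conditional distribution functions. This gives $\zeta$. As the weight depends only on $\zeta$, the law of $w$ given $(\zeta,y)$ is the same Gaussian law as under $\mathbb P$.

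For the last statement, we have $A_1\le I/(\nu-\delta)$ with $\delta=O(\sqrt{(\log n)/n})$. In the last expression of (\ref{eq:V}), replace $\nu$ by $\nu-\delta$ in the bracket and $F_j(u)$ by $F_j(u)-\delta u$. The latter function is convex and vanishes at $0$. Its minimum is at least $-O(\delta^2)$, by (\ref{eq:F}) and $F_j\ge F$. Replace it by its minimum value to the left of its minimizer. This makes $V$ convex and changes it by $O(n\delta^2)=O(\log n)$. Rejection sampling corrects the change at polynomial cost.
\end{proof}

\subsection{Multi-Photon Quantum Filter}

The algorithm draws $w^{(1)},\dots,w^{(M)}$ independently from $\Q_y$ and returns
\begin{equation}
\hat\rho=\frac{\hat\sigma_+}{\tr\hat\sigma_+},\qquad\hat\sigma=\frac1M\sum_{i=1}^MR(w^{(i)},y). \label{eq:alg}
\end{equation}
Here $\hat\sigma_+$ is the positive part. If it vanishes, any state is returned.

\begin{theorem}
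\label{thm:easy}
Fix a system (\ref{eq:qsde}) and $\eta<1$. Let the input (\ref{eq:input}) satisfy $\kappa\le\kappa_c$, or the second hypothesis of Lemma \ref{lem:sample}.
\begin{enumerate}
\item[(a)] With $M=O(de^{\Gamma T}/\epsilon^2)$, the mean of $\|\hat\rho-\rho_T(y)\|_1$, over the physical law of the record and the internal randomness, is at most $\epsilon$. The running time is $e^{O(T)}\,\mathrm{poly}(N,m',1/\epsilon)$.
\item[(b)] Suppose the system has an excitation number. For every finely sampled record $y$, mean error $\epsilon$ over the internal randomness alone is achieved in time $e^{O(T+|y|_1)}\,\mathrm{poly}(N,m',1/\epsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume first that the samples are exact. Taking the positive part is the Hilbert--Schmidt projection onto the positive cone, which contains $\sigma$. Therefore
\begin{equation}
\|\hat\rho-\rho_T\|_1\le\frac{2\|\hat\sigma_+-\sigma\|_1}{\tr\sigma}\le\frac{2\sqrt d\,\|\hat\sigma-\sigma\|_2}{\tr\sigma}. \label{eq:ratio}
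\end{equation}
In (a), the denominator cancels the density of the physical law with respect to $\Q$. By (\ref{eq:moment}) and Jensen's inequality, $\E_\Q\|R\|_2^2\le e^{\Gamma T}$. The mean error is thus at most $2(de^{\Gamma T}/M)^{1/2}$. In (b), Lemma \ref{lem:bounded} and (\ref{eq:ratio}) bound it by $O(e^{2C(T+|y|_1)}M^{-1/2})$.

Now use Lemma \ref{lem:sample} with accuracy $\epsilon/M$. The samples can be coupled to exact ones except with probability $\epsilon$, and the error never exceeds $2$.

Finally, by (\ref{eq:energy}) all sampled increments are bounded by a polynomial in $N,m',M,T,1/\epsilon$, except with probability $\epsilon$. In (a) such a bound also holds for $y$ under $\Q$. It transfers to the physical law by Cauchy--Schwarz, because $\E_\Q(\tr\sigma)^2\le de^{\Gamma T}$. If a bound fails, we return any state. Otherwise (\ref{eq:prop}) is computed to exponential accuracy by truncating the exponential series at polynomial order and integrating termwise in four real Gaussian variables. Rescaling $\epsilon$ completes the proof.
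\end{proof}

At $\eta=0$, part (a) solves the master equation for orthonormal packets with arbitrary occupation numbers.

\begin{remark}
A homodyne record of efficiency $\eta/2$ is $\sqrt2\,\mathrm{Re}\,y$, and part (a) applies to it as well. Given $\mathrm{Re}\,y$, the covariance of $\zeta$ still lies between $(1-\eta)G$ and $G$ as a real quadratic form. The proof of Lemma \ref{lem:sample} then works with $A_1$ real-linear, and $\mathrm{Im}\,y$ is sampled together with $w$. We do not claim that this range is sharp for homodyne detection.
\end{remark}

\section{Input Fields Above the Threshold}
\label{sec:above}

In this section $\nu$ is fixed and all $\nu_j=\nu$. We reduce from the NP-complete question of whether a graph $\mathsf G_0$ has independence number $\alpha(\mathsf G_0)\ge k_0$. We call the two possibilities the \emph{yes} case and the \emph{no} case.

\subsection{Encoding a Graph}

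Take two disjoint copies of $\mathsf G_0$, and an independent set $\mathsf I$ of $k=2k_0-1$ new vertices. Join every vertex of $\mathsf I$ to every vertex of the two copies. Let the resulting graph have vertices $1,\dots,r$, with $1\in\mathsf I$, and edge set $\mathsf E$. Limits below are as $r\to\infty$, uniformly over the instance. For a probability vector $p$, put
\[
f(p)=\sum_ap_a^2+2\sum_{\{a,a'\}\in\mathsf E}p_ap_{a'} .
\]
The Motzkin--Straus theorem \cite{MS65} states that, for any graph, the minimum of this form is the reciprocal of the independence number.

\begin{lemma}
\label{lem:ms}
Let $p_*=0$ in the yes case and $p_*=1/k$ in the no case. Then
\[
(p_1-p_*)^2\le2r^2\,(f(p)-f_{\min}).
\]
In the no case $f_{\min}=1/k$, and in the yes case $f_{\min}\le1/(k+1)$.
\end{lemma}

\begin{proof}
Let $x$ be the mass of $p$ on $\mathsf I$, and let $\alpha'=2\alpha(\mathsf G_0)$. Then $f_{\min}=1/\max(k,\alpha')$, and
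\[
f(p)\ge\frac{x^2}k+\Bigl(p_1-\frac xk\Bigr)^2+2x(1-x)+\frac{(1-x)^2}{\alpha'}
\ge\frac xk+\frac{1-x}{\alpha'}+\Bigl(p_1-\frac xk\Bigr)^2 .
\]
By parity, $|1/k-1/\alpha'|\ge r^{-2}$. Thus $f-f_{\min}-(p_1-x/k)^2$ is at least $x/r^2$ in the yes case, and at least $(1-x)/r^2$ in the no case. The claim follows.
\end{proof}

Next we construct vectors whose second moments are isotropic and whose fourth moments contain the graph.

\begin{lemma}
\label{lem:frame}
For large $r$, one can construct in polynomial time a list of $J=O(r^4)$ vectors $a_j\in\C^r$ with $|a_j|\le r$ such that
\begin{equation}
\frac1J\sum_j|\langle a_j,v\rangle|^2=|v|^2,\qquad\frac1J\sum_j|\langle a_j,v\rangle|^4=q(p)\,|v|^4 . \label{eq:frame}
\end{equation}
Here $p_a=|v_a|^2/|v|^2$ and $q(p)=c\,(r-3+f(p))$, with a known $c\in[1/4,1]$. In particular $1\le q\le r$.
\end{lemma}

\begin{proof}
Let $\mathbf e_a$ be the coordinate vectors. For each edge $\{a,a'\}$ take the four vectors $\mathbf e_a+i^l\mathbf e_{a'}$, $0\le l\le3$. For each non-edge take four copies each of $\mathbf e_a$ and $\mathbf e_{a'}$. The sums of second and fourth powers over this first family are
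\[
4(r-1)|v|^2\qquad\text{and}\qquad4(r-1)\sum_a|v_a|^4+16\sum_{\mathsf E}|v_a|^2|v_{a'}|^2 .
\]
Choose a prime $\ell\in[r,2r]$. The second family consists of the $\ell^2$ quadratic phase vectors $(e^{2\pi i(la+l'a^2)/\ell})_{a\le r}$, as in \cite{WF89}. An unordered pair of residues is determined by its sum and its sum of squares. The averages of second and fourth powers over this family are therefore $|v|^2$ and $2|v|^4-\sum|v_a|^4$.

Combine $\ell^2$ copies of the first family with $4(r-3)$ copies of the second. The two sums become $8\ell^2(r-2)|v|^2$ and $8\ell^2(r-3+f(p))|v|^4$. The list has length $J=\ell^2J_0$, with $2r(r-1)\le J_0\le4r^2$. Multiplying all vectors by $(J_0/(8(r-2)))^{1/2}$ gives (\ref{eq:frame}), with $c=J_0/(8(r-2)^2)$.
\end{proof}

\subsection{Condensation}

Fix $\gamma\in(0,1/2)$ and an integer $A_0\ge\max(46,7/\gamma)$. Repeat the list of Lemma \ref{lem:frame} until it has a length $n\in[r^{A_0},2r^{A_0}]$. Define an isometry $V:\C^r\to\C^n$ and parameters $\delta,\beta$ by
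\[
(Vv)_j=\frac{\langle a_j,v\rangle}{\sqrt n},\qquad\Pi=VV^*,\qquad\delta=\frac{r^6}{\sqrt n},\qquad\beta=\frac1{\nu-\delta}.
\]
Note that $\delta\le r^{-17}$ and $\delta\le n^{-1/2+\gamma}/r$. With $b$ as in (\ref{eq:F}), set
\[
v_*^2=\frac1{2bkc\,(r-3+1/k)}\ge\frac1{2br^2},\qquad\Omega^2=\frac{1+\beta}{\beta^2}\,n\delta\,v_*^2 .
\]
These numbers can be computed without knowing which case holds.

\begin{lemma}
\label{lem:condense}
Let $x\in\C^n$ and $z\in\C^r$ be independent standard Gaussians, and put
\begin{equation}
\zeta=(I-\Pi)x+\sqrt{1+\beta}\,Vz. \label{eq:zeta}
\end{equation}
Under the law reweighted by $\prod_j|\zeta_j|^{2\nu}$, the ratio $|z_1|/\Omega$ tends in probability to $0$ in the yes case and to $1$ in the no case.
\end{lemma}

\begin{proof}
Let $z'$ be a further independent standard Gaussian, and put $g=(\sqrt\beta z+z')/\sqrt{1+\beta}$. Before reweighting, $g$ and $\zeta-\sqrt\beta Vg$ are independent standard Gaussians. After reweighting, $z'$ is still standard, and $g$ has density proportional to $e^{-|g|^2}\prod_jP_\nu(\beta|(Vg)_j|^2)$.

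Substitute $g=\sqrt{n\delta/\beta}\,v$. As $n\delta^2=r^{12}$, this expression equals $\exp(r^{12}\Phi(v))$, where
\[
\Phi(v)=|v|^2-\frac1{n\delta^2}\sum_jF(\delta|\langle a_j,v\rangle|^2).
\]
Jensen's inequality gives $\Phi(v)\le|v|^2-\delta^{-2}F(\delta|v|^2)$. By (\ref{eq:F}), there is a constant $C_0\ge2$ such that $\Phi(v)\le-|v|^2$ for $|v|\ge C_0$. For $|v|\le C_0$, (\ref{eq:F}) and (\ref{eq:frame}) give $\Phi=h+O(\delta r^6)=h+O(r^{-11})$, where
\begin{equation}
h(v)=|v|^2-bq|v|^4=\frac1{4bq}-bq\Bigl(|v|^2-\frac1{2bq}\Bigr)^2,\qquad q=q(p). \label{eq:h}
\end{equation}
The maximum of $h$ is $h_*=1/(4bq_{\min})$, attained in the unit ball.

Let $\tau=r^{-10}$. On $|v|\le C_0$ the function $h$ is $O(r)$-Lipschitz. Hence $\Phi\ge h_*-\tau/4$ on a ball of radius $r^{-12}$, whose volume is $r^{-O(r)}$. Where $|v|\le C_0$ and $h<h_*-\tau$, we have $\Phi\le h_*-3\tau/4$. The integral of $\exp(r^{12}\Phi)$ over $|v|>C_0$ is at most $1$. It follows that $h(v)\ge h_*-\tau$, except with probability $r^{O(r)}e^{-r^2/2}\to0$.

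On this event, (\ref{eq:h}) gives $f(p)-f_{\min}=O(r^2\tau)$ and $|v|^2=1/(2bq_{\min})+O(\sqrt\tau)$. By Lemma \ref{lem:ms},
\[
|v_1|^2=\frac{p_*}{2bq_{\min}}+O(r^{-3}).
\]
So $|v_1|/v_*$ tends to $0$ in the yes case and to $1$ in the no case. Finally, $z_1=(\sqrt{1+\beta}\,g_1-z_1')/\sqrt\beta$ and $\Omega\to\infty$.
\end{proof}

\subsection{Hardness of the Master Equation and the Filter}

\begin{theorem}
\label{thm:hard}
Fix $\nu\ge1$, a rational $\eta\in[0,1)$ and $\gamma\in(0,1/2)$. Consider the atom at time $T=1$.
\begin{enumerate}
\item[(a)] For inputs with $\kappa\le\max(1,\kappa_c+n^{-1/2+\gamma})$ and the finely sampled record $y=0$, it is NP-hard to distinguish a conditional excited population below $0.1$ from one above $0.9$.
\item[(b)] There is a constant $\epsilon_0>0$ with the following property. If a randomized polynomial time algorithm achieves mean error $\epsilon_0$, in the sense of Theorem \ref{thm:easy}(a), on all inputs with $\kappa\le1+1/\nu+n^{-1/2+\gamma}$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
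\end{enumerate}
\end{theorem}

\begin{proof}
For orthonormal functions $e_1,\dots,e_n,f_1,\dots,f_r$ and a number $\kappa\ge1$, define
\begin{equation}
\xi_j=\sum_l\overline{(I-\Pi)_{jl}}\;e_l+\sqrt\kappa\sum_a\overline{V_{ja}}\,f_a . \label{eq:packets}
\end{equation}
The Gram matrix is $I-\Pi+\kappa\Pi$, whose condition number is $\kappa$.

(a) Take
\[
e_l=\sqrt\phi\,e_l^-+\sqrt{1-\phi}\,e_l^+,\qquad f_a=\sqrt\delta\,f_a^-+\sqrt{1-\delta}\,f_a^+ .
\]
The functions on the right are normalized indicators of distinct grid intervals. Those marked $-$ lie before $T$, and those marked $+$ lie after $T$. Put
\[
\lambda=\frac{1+\beta}{1-\eta\delta}=1+\frac1\nu+O(\delta),\qquad\kappa=\max(1,(1-\eta)\lambda).
\]
This $\kappa$ satisfies the stated bound for large $r$. Since $1-\eta\le\kappa/\lambda\le1$, we can choose $\phi\in[0,1]$ with $1-\eta\phi=\kappa/\lambda$.

Under $\mathbb P$ and given $y=0$, the variables
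\[
x_l=(1-\eta\phi)^{-1/2}\int e_l\,dZ,\qquad z_a=(1-\eta\delta)^{-1/2}\int f_a\,dZ
\]
are independent standard Gaussians. We have $\kappa(1-\eta\delta)/(1-\eta\phi)=1+\beta$. The vector $\zeta$ in (\ref{eq:weight}) is therefore a multiple of (\ref{eq:zeta}), and Lemma \ref{lem:condense} applies under $\Q_0$.

Let $f_1^-$ occupy the last interval before $T$, and put $\omega_l=w_l/\sqrt{\Delta_l}$. Gaussian regression gives
\[
\omega_m=\mu z_1+\omega',\qquad\mu^2=\frac{s^2\delta}{1-\eta\delta}.
\]
The Gaussian $\omega'$ has variance at most one and is independent of $(x,z)$, so the reweighting does not affect it. Also, $\mu^2\Omega^2$ is at least a constant times $r^{10}$. Choose $\Delta_m=(\pi/(2\mu\Omega))^2$. Then $|w_m|$ tends in probability to $0$ in the yes case and to $\pi/2$ in the no case.

Give the other $n+r-1$ intervals marked $-$ the length $n^{-3}$, and place them immediately before the last one. By (\ref{eq:energy}), $\sum|\omega_l|^2$ has mean $O(n)$. The sum of $|w_l|$ over these intervals thus has mean $O(n^{-1/2})$.

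Cut the earlier part of $[0,1]$ into a bounded number of intervals of length at most $c_0$. The weight does not involve them. On each, the propagator averaged over its increment of $W$ is $\E_b\exp\{\Delta_l\mathcal L+i\mathcal D(0,b)\}$, which fixes the ground state $\rho_0=\tilde\rho_0$.

The intervals marked $-$ have total length $o(1)$. By (\ref{eq:rotation}),
\[
\tilde\sigma(0)=\E_{\Q_0}\mathcal R(w_m)\rho_0+o(1).
\]
The state $\mathcal R(w_m)\rho_0$ has excited population $\sin^2|w_m|$, and $s^{\mathcal N}$ is a fixed invertible diagonal matrix. So the excited population of $\rho_T(0)$ tends to $0$ in the yes case and to $1$ in the no case. The construction takes polynomial time, which proves (a).

(b) Use (\ref{eq:packets}) with $\kappa=1+\beta$, and let $[0,1]$ be a single grid interval. Put
\[
f_1=\Omega^{-1}1_{[0,1]}+(1-\Omega^{-2})^{1/2}f_1^+,
\]
and place all the other functions after $T$. Now Lemma \ref{lem:condense} applies under the unconditioned law $\Q$. We have $Z(1)=z_1/\Omega+(1-\Omega^{-2})^{1/2}\omega'$, with $\omega'$ an independent standard Gaussian, and the law of $z_1$ is rotation invariant.

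It follows that the law of $Z$ on $[0,1]$ converges in total variation. In the yes case the limit is the heterodyne law of the vacuum. In the no case it is that of a coherent pulse $e^{i\theta}1_{[0,1]}$ with uniformly random phase. By Theorem \ref{thm:embed}, $\varsigma$ converges in $L^1(\mathbb P)$ to its value for the corresponding limiting input.

The vacuum leaves the atom unexcited for every record, whereas the pulse gives a positive mean excited population. By continuity there are a fixed disc of records and a constant $c_1>0$ with two properties. Both limiting record densities exceed $c_1$ on the disc, and so does the conditional excited population for the pulse.

Run the supposed algorithm on a record drawn uniformly from this disc. In either case its mean distance from the limiting conditional state is $O(\epsilon_0)+o(1)$. For small $\epsilon_0$, comparing the reported population with $c_1/2$ decides the instance with probability at least $2/3$.
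\end{proof}

If $\eta>1/(\nu+1)$, then $\kappa_c<1$ and the packets in (a) are exactly orthonormal for large $r$. Their master equation is tractable by Theorem \ref{thm:easy}. The condensate, and with it the hardness, is produced by conditioning on the record.

\begin{corollary}
For every $\kappa_0>2$, it is NP-hard to approximate within a factor $2$ the permanent of a Hermitian matrix with spectrum in $[1,\kappa_0]$.
\end{corollary}

\begin{proof}
Take $\nu=1$ and $A=I+\beta\Pi$. Its eigenvalues are $1$ and $2+O(\delta)$, and it is the covariance of (\ref{eq:zeta}). By Wick's formula and the estimates in the proof of Lemma \ref{lem:condense},
\[
\per A=\E\prod_j|\zeta_j|^2=\Bigl(\frac{n\delta}{\pi\beta}\Bigr)^r\int e^{r^{12}\Phi(v)}\,dv=\exp\{r^{12}h_*+O(r^2)\}.
\]
By Lemma \ref{lem:ms}, $h_*$ has a known value in the no case, and exceeds it by at least a constant times $r^{-4}$ in the yes case. The two cases are thus distinguished. Since $\per A\ge1$, we may add an exponentially small multiple of $I$ and round the entries to polynomially many bits.
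\end{proof}

For $\kappa_0=2$ there is a fully polynomial randomized approximation scheme, \cite{B21}.

\section{Discussion and Conclusion}
\label{sec:conclusion}

Over a fixed horizon, the exponential size of the multi-photon hierarchy does not reflect the true cost of solving it. For $\kappa\le(1-\eta)(1+1/\nu)$, the hierarchy can be replaced by an average of $d\times d$ matrix trajectories, whose driving field is drawn using a log-concave law. For a two-level atom, the point at which this convexity fails is also the point at which the master equation and the worst-case heterodyne filter become NP-hard. For orthogonal single photons, a detector of efficiency above one half is enough to cross it. We have not tried to optimize the polynomial bounds.

Several questions remain. The zero record in Theorem \ref{thm:hard}(a) is atypical when $\eta>0$, and we do not know whether orthogonal single photons can be filtered efficiently on typical records for $\eta>1/2$. We do not know whether the factor $e^{O(T)}$ is necessary. The exact threshold for homodyne detection is also open, as are the cases of photon counting and of a nontrivial scattering matrix.

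\end{document}
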